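# How Many Parameters Are Needed to Test the Stability of the Karush–Kuhn–Tucker Point Set in Quadratic Programming?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the least dimension of a linear space of data perturbations which detects every failure of upper semicontinuity of the Karush–Kuhn–Tucker point set. The problems considered are the feasible quadratic programs with a bounded Karush–Kuhn–Tucker point set, $n$ variables, $m$ perturbed linear constraints and an arbitrary fixed polyhedron. For every $m\ge1$, a Hankel space of dimension $2n$ suffices, and it is optimal when $n=2^r$ or $n=2^r+1$. For $m=0$, and for $m\ge 1$ and $n\ge72$, the least dimension equals the least target dimension of a certain class of nonsingular bilinear maps. For $m\ge1$ it drops to $n+1$ if the variables are nonnegative or if the problem has a global solution. With no assumption on the problem, dimension $6n+2$ suffices.

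## 1. Introduction

Let $C=\{x\in\mathbb R^n:Fx\ge d\}$ be a nonempty polyhedron, regarded as known exactly. The remaining data $p=(D,A,c,b)$ range over

$$P=\mathbb R_0^{n\times n}\times\mathbb R^{m\times n}\times\mathbb R^n\times\mathbb R^m ,$$

where $\mathbb R_0^{n\times n}$ is the space of symmetric matrices, $n\ge1$ and $m\ge0$. We consider the problem

$$\text{Minimize } f(x):=\tfrac12x^TDx+c^Tx\quad\text{subject to } x\in X(p):=\{x\in C:Ax\ge b\}.\tag{1.1}$$

Its Karush–Kuhn–Tucker (KKT) point set $S(p)$ consists of those $x\in X(p)$ for which there exist $u\ge0$ and $v\ge0$ with

$$Dx+c=A^Tu+F^Tv,\qquad u^T(Ax-b)=v^T(Fx-d)=0.\tag{1.2}$$

By the Farkas lemma, a point $x\in X(p)$ belongs to $S(p)$ if and only if

$$(Dx+c)^T(x'-x)\ge0\quad\text{for all }x'\in X(p).\tag{1.3}$$

Tam and Yen [12] gave necessary conditions and sufficient conditions for $S(\cdot)$ to be upper semicontinuous at $p$. Their setting keeps $(F,d)$ fixed and lets every entry of $p$ move. Yet the perturbation which they construct in order to prove instability is very thin: it changes one column of $A$ and at most $2n-1$ entries of $D$. That perturbation is tailored to the problem at hand. This suggests the following question. *Is there one small linear space $L\subset P$, chosen before $C$ and $p$ are known, such that stability under perturbations from $L$ implies stability under all perturbations? How small can $L$ be?*

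We call such an $L$ a *test space*. Although $P$ has dimension of order $n^2+mn$, a test space needs at most $2n$ dimensions for feasible problems with a bounded KKT point set, however large $m$ is. What prevents a substantial further reduction is the topology of real projective space.

To state the results, let $H(n)$ be the least $k$ for which there is a symmetric bilinear map $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^k$ with $B(h,w)\ne0$ whenever $h\neq 0$ and $w\ne0$. This number goes back to Hopf [5]. Let $G(n)$ be the least $k$ for which there are a symmetric bilinear map $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^k$ and a linear map $\alpha:\mathbb R^n\to\mathbb R^k$ such that

$$B(h,w)+\mu\,\alpha(h)\ne0\quad\text{whenever } h\ne0\text{ and }(w,\mu)\ne(0,0).\tag{1.4}$$

For feasible problems with a bounded KKT point set, the least dimension of a test space is as follows (Theorem 4.1).

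| Further restriction on the problems | $m=0$ | every $m\ge1$ |
|---|---|---|
| a global solution exists | $1$ | $n+1$ |
| $C\subset\mathbb R^n_+$ | $n$ | $n+1$ |
| none | $H(n)$ | between $G(n)$ and $2n$ |

The last entry is exactly $2n$ if $n=2^r$ or $n=2^r+1$, and exactly $G(n)$ if $n\ge72$. It is never less than $2n-6\log_2n$. We do not evaluate $H(n)$ and $G(n)$ for general $n$.

The paper is arranged as follows. Sec. 2 gives conditions which every test space must satisfy, and Sec. 3 constructs test spaces. The least dimensions are found in Sec. 4. In Sec. 5 we drop all assumptions on the problem, at the price of using $6n+2$ parameters, and we end with two examples.

The upper semicontinuity of $S(\cdot)$ was studied for $C=\mathbb R^n_+$ in [11], and the monograph [7] gives an account of the theory. For linear complementarity problems see [10], and for a recent quantitative treatment of fully perturbed inequality systems see [1]. In these works the admissible perturbations are prescribed in advance. We know of no earlier attempt to minimize their dimension. The nearest results come from two other subjects. Structured backward errors of linear systems [4] measure how well a restricted perturbation can imitate an arbitrary one. Wang and Xu [13] showed that $H(n)$ is the least number of measurements in real generalized phase retrieval, and bounded it from below by non-embedding theorems. We use the same route from bilinear maps to topology. The topological inputs are due to Stiefel and Hopf (see [6]), Mahowald [8] and Davis [2].

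Throughout, $\mathbf 1$ denotes a vector of ones, $I$ is the unit matrix, and vector inequalities are componentwise. We write $K=\{h:Fh\ge0\}$ for the recession cone of $C$. A perturbation is written $q=(E,A_0,c_0,b_0)\in P$. If $m\ge1$, then $a^T$ denotes the first row of $A_0$ and $\beta$ the first component of $b_0$.

## 2. Necessary Conditions for a Test Space

**Definition 2.1.** *Let $L\subset P$ be a linear subspace. The pair $(C,p)$ is $L$-stable if, for every open set $\Omega\supset S(p)$, one has $S(p+q)\subset\Omega$ for all sufficiently small $q\in L$. It is stable if it is $P$-stable. The subspace $L$ is a test space for a class of pairs if every $L$-stable pair in the class is stable.*

Thus "stable" means that $S(\cdot)$ is upper semicontinuous at $p$, as in [12]. For given $n$ and $m$ we consider three classes:

- $\mathcal A$ consists of all pairs $(C,p)$ with $X(p)$ nonempty and $S(p)$ bounded;
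- $\mathcal A_+$ consists of the pairs in $\mathcal A$ with $C\subset\mathbb R^n_+$;
- $\mathcal A_{\rm sol}$ consists of the pairs in $\mathcal A$ for which (1.1) has a global solution.

The least dimensions of their test spaces are denoted by $\tau(n,m)$, $\tau_+(n,m)$ and $\tau_{\rm sol}(n,m)$.

**Theorem 2.1.** *Let $m\ge1$, and let $L$ be a test space for $\mathcal A_+\cap\mathcal A_{\rm sol}$. Then $q\mapsto(a,\beta)$ maps $L$ onto $\mathbb R^{n+1}$.*

*Proof.* Otherwise there is $(y,\eta)\ne0$ such that $a^Ty=\beta\eta$ for all $q\in L$. Choose $y_1>0$ with $y\ne\eta y_1$, and put $y_2=(y_1+\varepsilon y)/(1+\varepsilon\eta)$ with $\varepsilon>0$ small. Then $y_2>0$, $y_2\ne y_1$, and

$$a^Ty_2-\beta=(a^Ty_1-\beta)/(1+\varepsilon\eta)\quad\text{for all }q\in L.\tag{2.1}$$

Let $C$ be the segment $[y_1,y_2]$, and let $D=0$, $A=0$, $c=y_2-y_1$, $b=(0,-1,\dots,-1)^T$. This pair lies in $\mathcal A_+\cap\mathcal A_{\rm sol}$, and $S(p)=\{y_1\}$.

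For small $q\in L$, (2.1) shows that $X(p+q)$ is either $C$ or empty. The perturbed objective has positive derivative along $y_2-y_1$ on $C$, so $S(p+q)\subset\{y_1\}$. Hence the pair is $L$-stable. It is not stable: if the first constraint is replaced by $\delta c^Tx\ge\delta c^Ty_2$ with $\delta>0$, then $y_2$ is the only feasible point, and so it is a KKT point. ∎

**Theorem 2.2.** (i) *Let $L$ be a test space for $\mathcal A$, and let $h\ne0$. Then $q\mapsto Eh$ maps $L$ onto $\mathbb R^n$. If $m\ge1$, then $q\mapsto(Eh,a^Th)$ maps $L$ onto $\mathbb R^{n+1}$.*

(ii) *Let $L$ be a test space for $\mathcal A_+$, and let $h>0$. Then $q\mapsto Eh$ maps $L$ onto $\mathbb R^n$.*

*Proof.* If one of the assertions fails, there is $(w,\mu)\ne0$ such that

$$w^TEh+\mu\,a^Th=0\quad\text{for all }q\in L,\tag{2.2}$$

where $\mu=0$ in the assertions about $Eh$ alone. Theorem 2.1 excludes $w=0$. We shall construct an $L$-stable pair which is not stable. Below, $q\in L$ has small norm $\varepsilon$, and the constants in $O(\cdot)$ do not depend on $x$ or $q$.

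*Case 1: $h$ and $w$ are linearly independent.* After rescaling $(w,\mu)$ we may assume that $0\le\mu\le\frac12$ and, in (ii), that $h+w\ge0$. Extend the coordinates $\xi,\rho$ of $x=\xi h+\rho w$ to linear functionals on $\mathbb R^n$, and put

$$C=\{\xi h+\rho w:0\le\rho\le\xi\},\qquad f=2\xi-\rho-\tfrac12\rho^2 .$$

If $m\ge1$, let $Ax\ge b$ consist of $\rho\ge-1$ followed by $m-1$ copies of $\xi\ge-1$. After perturbation, these copies still hold strictly on all of $C$, and the left side of the first constraint still increases along $w$ and along $h+w$.

Let $x=\xi h+\rho w\in X(p+q)$. If $m\ge1$, the first constraint gives

$$-\xi\,a^Th\le(1+\rho)(1+O(\varepsilon)).$$

By (2.2), the derivative of the perturbed objective at $x$ along $w$ is therefore

$$-1-\rho+\xi\,w^TEh+\rho\,w^TEw+w^Tc_0\le(1+\rho)\bigl(-1+\mu+O(\varepsilon)\bigr)<0 .$$

The direction $w$ is feasible when $\rho<\xi$, so every KKT point has $\rho=\xi$. At such a point $h+w$ is a feasible direction. The derivative along it is $1-\xi+O(\varepsilon)(1+\xi)$, which is negative for $\xi\ge2$.

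Hence $S(p+q)$ lies in the segment $[0,2(h+w)]$, where the perturbed constraints are inactive. Its points thus satisfy (1.3) for the perturbed objective and all $x'\in C$. It follows that their cluster points as $q\to0$ lie in $S(p)$. So $S(p)$ is bounded and the pair is $L$-stable.

*Case 2: $w$ is a multiple of $h$.* Then $h^TEh=\mu'a^Th$ on $L$ for some $\mu'$, with $\mu'=0$ if $\mu=0$. If $\mu'\neq0$, we replace $h$ by a nonzero multiple so that $0<\mu'\le\frac12$. Let $\xi$ be a linear functional with $\xi(h)=1$, and put $C=\mathbb R_+h$ and $f=\xi$. If $m\ge1$, let $Ax\ge b$ consist of $0^Tx\ge-1$ and $m-1$ copies of $\xi\ge-1$.

If $m\geq1$, every $\xi h\in X(p+q)$ satisfies $\xi\,a^Th\ge-1+\beta$. So, for every $m$, the derivative of the perturbed objective along $h$ on $X(p+q)$ is

$$1+\xi\,h^TEh+h^Tc_0\ge1-\mu'-O(\varepsilon)>0 .$$

Since $0\in X(p+q)$, we obtain $S(p+q)=\{0\}$. Again $S(p)$ is bounded and the pair is $L$-stable.

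In both cases $Dh=0$ and $\mathbb R_+h\subset X(p)$, and in (ii) we have $C\subset\mathbb R^n_+$. Choose a symmetric matrix $D_0$ with $D_0h=-c$. Then $h/\delta\in S(D+\delta D_0,A,c,b)$ for every $\delta>0$, because the gradient of the objective vanishes at this point. So the pair is not stable. ∎

*Remark 1.* By Theorem 2.2, no entry of $D$ vanishes identically on a test space for $\mathcal A$. Every entry has to move, although, as we shall see, the entries can be tied to a few parameters.

## 3. Sufficient Conditions for a Test Space

Put

$$\widehat C=\{(x,y)\in C\times\mathbb R:Ax+y\mathbf 1\ge b\},\qquad\gamma=\inf\{y:(x,y)\in\widehat C\}.$$

The infimum is attained if it is finite. We have $\gamma\le0$ when $X(p)\neq\emptyset$, and $\gamma=-\infty$ when $m=0$. The first lemma sorts the ways in which stability can fail. Its proof is a form of the normalization argument in [12, Theorem 3.1].

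**Lemma 3.1.** *If $(C,p)\in\mathcal A$ is not stable, then one of the following holds:*

(a) *$\gamma=0$ and $X(p)\ne S(p)$;*

(b) *there exist a nonzero $h\in K$ and $u\geq0$, $v\ge0$ with $Ah\ge0$, $Dh=A^Tu+F^Tv$ and $h^TDh=0$;*

(c) *$-\infty<\gamma<0$, and there exists $h\in K$ with $Ah\ge0$ and $h^TDh<0$.*

*Proof.* There are an open set $\Omega\supset S(p)$, data $p_j=(D_j,A_j,c_j,b_j)\to p$ and points $x_j\in S(p_j)\setminus\Omega$, with multipliers $u_j,v_j$. Passing to a subsequence, we are in one of two situations:

- $x_j\to\bar x\in X(p)\setminus S(p)$;
- $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to h$, where $h\in K$ and $Ah\ge0$.

In the second situation $X(p)$ is unbounded. So $X(p)\ne S(p)$ in both, and (a) holds if $\gamma=0$.

Let $\gamma<0$, and take $\hat x\in C$ with $A\hat x>b$. By (1.2), there is $\delta>0$ such that for large $j$

$$(D_jx_j+c_j)^T(\hat x-x_j)\ge u_j^T(A_j\hat x-b_j)\ge\delta\|u_j\|.\tag{3.1}$$

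In the first situation $\{u_j\}$ is therefore bounded. Passing to the limit in the inequalities $(D_jx_j+c_j-A_j^Tu_j)^T(x'-x_j)\ge0$, $x'\in C$, and in $u_j^T(A_jx_j-b_j)=0$, we get $\bar x\in S(p)$, a contradiction. So the second situation occurs. Dividing (3.1) by $\|x_j\|^2$ gives $h^TDh\le0$.

Suppose that $\gamma$ is finite and (c) fails. Then $h$ minimizes $x^TDx$ over the cone $\{x\in K:Ax\ge0\}$, with value $0$. The KKT conditions for this minimum give (b).

Suppose that $\gamma=-\infty$. Then some $z\in K$ satisfies $Az>0$. Since $(D_jx_j+c_j)^Tz\ge u_j^TA_jz$, we may assume that $u_j/\|x_j\|$ converges to some $u\ge0$. The cone $\{F^Tv:v\ge0\}$ is closed, so $Dh=A^Tu+F^Tv$ for some $v\ge0$. This implies $h^TDh\ge0$, and (b) follows. ∎

For $m\ge1$ we add the same affine function to all the perturbed constraints. Given linear maps $E(t)$, $a(t)$, $\beta(t)$ of $t\in\mathbb R^k$, with $E(t)$ symmetric, put

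$$q(t)=\bigl(E(t),\ \mathbf 1a(t)^T,\ 0,\ \beta(t)\mathbf 1\bigr),\qquad L=\{q(t):t\in\mathbb R^k\}.\tag{3.2}$$

For $h\in\mathbb R^n$ and $\lambda\in\mathbb R$, define $T_{h,\lambda}:\mathbb R^k\to\mathbb R^{n+1}$ by

$$T_{h,\lambda}\,t=\bigl(E(t)h-\lambda a(t),\ a(t)^Th\bigr).$$

We say that $T_{h,\lambda}$ has a *simple defect* if its range is a hyperplane $(w,\mu)^\perp$ and $a(t_0)^Tw\ne0$ for some $t_0\in\ker T_{h,\lambda}$.

**Theorem 3.1.** *Let $m\ge1$ and $(C,p)\in\mathcal A$, and let $L$ be given by (3.2). Assume that*

(i) *$t\mapsto(a(t),\beta(t))$ maps $\mathbb R^k$ onto $\mathbb R^{n+1}$;*

(ii) *for each nonzero $h\in K$ and each $\lambda\ge0$, either $T_{h,\lambda}$ is surjective, or $\lambda>0$ and $T_{h,\lambda}$ has a simple defect.*

*If $(C,p)$ is $L$-stable, then it is stable.*

*Proof.* A point $x'$ lies in $X(p+q(t))$ exactly when $(x',a(t)^Tx'-\beta(t))\in\widehat C$. In view of (1.3), this gives a way to produce KKT points. If $(x,y)$ minimizes a linear function $g^Tx'+\lambda y'$ over $\widehat C$, and if

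$$(D+E(t))x+c=\sigma\,(g+\lambda a(t)),\qquad a(t)^Tx-\beta(t)=y\tag{3.3}$$

for some $\sigma\ge0$, then $x\in S(p+q(t))$.

Assume that $(C,p)$ is not stable. We show, in each case of Lemma 3.1, that it is not $L$-stable.

*Case* (a). Take $x\in X(p)\setminus S(p)$. Since $\gamma=0$, we may use $(x,0)$ with $(g,\lambda)=(0,1)$. Then (3.3) becomes

$$a(t)-\sigma^{-1}E(t)x=\sigma^{-1}(Dx+c),\qquad a(t)^Tx-\beta(t)=0.$$

As $\sigma\to\infty$, the right sides tend to zero, and the linear map on the left tends to a surjection by (i). So there are solutions $t\to0$, and $L$-stability fails for $\Omega=\mathbb R^n\setminus\{x\}$.

*Case* (b). Put $g=Dh$ and $\lambda=\mathbf 1^Tu$. On $\widehat C$ we have

$$g^Tx+\lambda y=u^T(Ax+y\mathbf 1)+v^TFx\ge u^Tb+v^Td ,$$

so this function has a minimizer $(x_0,y_0)$ in $\widehat C$. The vector $(h,0)$ is a recession direction of $\widehat C$, and $g^Th=0$. Hence $(x_0+h/\eta,y_0)$ is also a minimizer for every $\eta>0$.

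For this point and $\sigma=(1+\delta)/\eta$, the system (3.3) is equivalent to $\Phi(t,\delta,\eta)=0$, where

$$\Phi(t,\delta,\eta)=T_{h,(1+\delta)\lambda}\,t-\delta\,(Dh,0)+\eta\,\bigl((D+E(t))x_0+c,\ a(t)^Tx_0-\beta(t)-y_0\bigr).$$

We claim that $\Phi(\cdot,\cdot,0)$ has zeros arbitrarily close to the origin at which its derivative is surjective. Granting this, the implicit function theorem gives zeros $(t_j,\delta_j,\eta_j)\to0$ of $\Phi$ with $\eta_j>0$. The points $x_0+h/\eta_j\in S(p+q(t_j))$ then tend to infinity. Since $S(p)$ is bounded, $L$-stability fails.

To prove the claim, write $T_\delta=T_{h,(1+\delta)\lambda}$. If $T_0$ is surjective, the origin is a zero of the required kind. Otherwise $\lambda>0$ and $T_0$ has a simple defect, with range $Y=(w,\mu)^\perp$ and with $t_0$ as in the definition. If $w^TDh\ne0$, the origin again serves, because $(Dh,0)\notin Y$.

There remains the case $(Dh,0)\in Y$. Let $W=\{t:a(t)^Tw=0\}$. Then $\mathbb R^k=W\oplus\mathbb Rt_0$, so $T_0(W)=Y$. Also

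$$T_\delta t=T_0t-\delta\lambda\,(a(t),0),$$

which shows that $T_\delta(W)\subset Y$. For small $\delta$, therefore, $T_\delta$ maps $W$ onto $Y$ with uniformly bounded right inverses. So $\Phi(t,\delta,0)=0$ has a solution $t=O(\delta)$. If $\delta\ne0$, then $T_\delta t_0=-\delta\lambda(a(t_0),0)\notin Y$, and hence $T_\delta$ is surjective. The claim is proved.

*Case* (c). Choose $x_0$ with $(x_0,\gamma)\in\widehat C$. We use the point $(x_0+h/\eta,\gamma)$ with $(g,\lambda)=(0,1)$. Let $R$ be a linear right inverse of $t\mapsto a(t)$, and substitute $t=\eta Rz$ and $\sigma=\theta/\eta^2$. Then (3.3) becomes

$$(D+\eta E(Rz))(h+\eta x_0)+\eta c=\theta z,\qquad z^T(h+\eta x_0)-\eta\beta(Rz)=\gamma .$$

At $\eta=0$ this system has the solution $\theta_0=h^TDh/\gamma>0$, $z_0=Dh/\theta_0$. Its Jacobian in $(z,\theta)$ is invertible there. Indeed, $\theta_0\dot z+\dot\theta z_0=0$ and $\dot z^Th=0$ imply $\dot\theta\gamma=0$, so that $\dot\theta=0$ and $\dot z=0$. For small $\eta>0$ we thus get $x_0+h/\eta\in S(p+q(t))$ with $t=O(\eta)$, and $L$-stability fails. ∎

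**Corollary 3.1.** *Let $m\ge1$.*

(i) *The space (3.2) with $k=2n$ and*

$$E(t)=(t_{i+j})_{i,j=1}^n,\qquad a(t)=(t_1,\dots,t_n)^T,\qquad\beta(t)=t_{2n}\tag{3.4}$$

*is a test space for $\mathcal A$.*

(ii) *The space (3.2) with $t=(a,\beta)\in\mathbb R^{n+1}$ and $E(t)=\beta\mathbf 1\mathbf 1^T-\mathbf 1a^T-a\mathbf 1^T$ is a test space for $\mathcal A_+$.*

*Proof.* Condition (i) of Theorem 3.1 is evident in both cases. We check that $T_{h,\lambda}$ is surjective for $0\ne h\in K$ and $\lambda\ge0$.

For (3.4), put $h(z)=\sum_{i=1}^nh_iz^i$ and $w(z)=\sum_{i=1}^nw_iz^i$. The vector $(w,\mu)$ is orthogonal to the range of $T_{h,\lambda}$ exactly when $w(z)h(z)-\lambda w(z)+\mu h(z)\equiv0$, that is,

$$(w(z)+\mu)(h(z)-\lambda)\equiv-\lambda\mu .$$

The second factor is not constant, so the first vanishes identically. Since $w(0)=0$, we get $(w,\mu)=0$.

In (ii) we have $h\ge0$, so $\mathbf 1^Th>0$. If $T_{h,\lambda}t=0$, then $a^Th=0$ and $\beta(\mathbf 1^Th)\mathbf 1=(\mathbf 1^Th+\lambda)a$. Taking the scalar product with $h$ gives $\beta=0$, and then $a=0$. So $T_{h,\lambda}$ is bijective. ∎

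*Remark 2.* Condition (b) of Lemma 3.1 says that the homogeneous problem, with $c=0$, $b=0$ and $d=0$, has a nonzero KKT point. Our treatment of Case (b) did not use the feasibility of (1.1). Applied to (3.4), it shows that if $C\ne\emptyset$, $S(p)$ is bounded and $(C,p)$ is stable, then the homogeneous problem has no nonzero KKT point. This by-product answers the question in [12, Remark 6] affirmatively.

We allowed simple defects in Theorem 3.1 in order to reach the dimension $G(n)$.

**Theorem 3.2.** *Let $m\ge1$, $k\ge G(n)$ and $2k>3n$. Then $\mathcal A$ has a test space of dimension at most $k$.*

*Proof.* We identify a pair $(B,\alpha)$ with the linear map $\Psi:\mathbb R_0^{n\times n}\times\mathbb R^n\to\mathbb R^k$ given by

$$\Psi\bigl(\tfrac12(hw^T+wh^T),\,y\bigr)=B(h,w)+\alpha(y).$$

The maps $\Psi$ satisfying (1.4) form a nonempty set, which is open by compactness of the unit spheres. For such a $\Psi$, define $E(t)$ and $a(t)$ by

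$$w^TE(t)h=t^TB(h,w),\qquad a(t)^Th=t^T\alpha(h).$$

By (1.4), $\alpha$ is injective and $k\ge n+1$. So $\beta(t)$ can be chosen to satisfy condition (i) of Theorem 3.1.

The adjoint of $T_{h,\lambda}$ is $T_{h,\lambda}^*=\Psi Z_{h,\lambda}$, where

$$Z_{h,\lambda}(w,\mu)=\bigl(\tfrac12(hw^T+wh^T),\ \mu h-\lambda w\bigr).$$

For $h\ne0$ the map $Z_{h,\lambda}$ is injective, and $T_{h,0}$ is surjective by (1.4).

Suppose that, for some $h\neq0$ and $\lambda$, the map $T_{h,\lambda}$ is not surjective and does not have a simple defect. Take a nonzero $(w,\mu)\in\ker T_{h,\lambda}^*$. Then $w\notin\mathbb Rh$, since $w=\theta h$ would give $B(h,\theta h)+(\mu-\lambda\theta)\alpha(h)=0$, contrary to (1.4). Consequently the space

$$V=\operatorname{range}Z_{h,\lambda}+\mathbb R\,(0,w)$$

has dimension $n+2$. As the defect is not simple, either $\dim\ker T_{h,\lambda}^*\ge2$, or $\alpha(w)$ belongs to $(\ker T_{h,\lambda})^\perp=\operatorname{range}T_{h,\lambda}^*$. In both cases $\Psi$ vanishes on a two-dimensional subspace $\Pi$ with $Z_{h,\lambda}(w,\mu)\in\Pi\subset V$.

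Such a subspace is determined by three objects: $(h,\lambda)$ up to a scalar, $(w,\mu)$ up to a scalar, and a line in the $(n+1)$-dimensional space $V/\mathbb RZ_{h,\lambda}(w,\mu)$. So these subspaces form a semialgebraic family of dimension at most $3n$, which does not depend on $\Psi$. Vanishing on a given $\Pi$ imposes $2k$ independent linear conditions on $\Psi$. Since $2k>3n$, the maps which vanish on some $\Pi$ form a semialgebraic set of positive codimension. Any $\Psi$ outside this set that satisfies (1.4) yields condition (ii) of Theorem 3.1 for every $C$. ∎

The case without perturbed constraints is simpler.

**Theorem 3.3.** *Let $m=0$. Suppose that $q\mapsto Eh$ maps $L$ onto $\mathbb R^n$ for every nonzero $h\in K$. If $(C,p)$ is $L$-stable, then it is stable.*

*Proof.* Let $p_j\to p$ and $x_j\in S(p_j)\setminus\Omega$, where $\Omega\supset S(p)$ is open. By (1.3), a cluster point of $\{x_j\}$ would lie in $S(p)$, which is impossible. So we may assume that $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to h\in K$. Consider the linear equation

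$$Ex_j+c_0=(D_j-D)x_j+c_j-c$$

for $q=(E,c_0)\in L$. After division by $\|x_j\|$, the map on the left tends to a surjection and the right side tends to zero. So there are solutions $q_j\to0$. By (1.3), $x_j\in S(p+q_j)$, and the pair is not $L$-stable. ∎

For problems with a global solution, multiples of the unit matrix are enough to perturb $D$.

**Theorem 3.4.** *The space $L=\{(\beta I,\mathbf 1a^T,0,\beta\mathbf 1):a\in\mathbb R^n,\ \beta\in\mathbb R\}$ is a test space for $\mathcal A_{\rm sol}$. For $m=0$ it is one-dimensional.*

*Proof.* Let $(C,p)\in\mathcal A_{\rm sol}$ be unstable. Case (c) of Lemma 3.1 is excluded, since $f$ is bounded below on $X(p)$. Case (a) is treated as in the proof of Theorem 3.1, where only condition (i) was used for it.

In Case (b), $X(p)$ contains a ray on which $f$ is affine. For large $\rho$, let $x=x_\rho$ minimize $f$ over $\{x\in X(p):\|x\|=\rho\}$. Then $|f(x)|=O(\rho)$, and so $x^T(Dx+c)=O(\rho)$.

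By the Fritz John rule for one equality constraint on the convex set $X(p)$ (see [9, Section 3.5], or any equivalent form), followed by the Farkas lemma, there are $(\theta,\nu)\ne0$ with $\theta\ge0$, and $u,v\ge0$, such that

$$\theta(Dx+c)+\nu x=A^Tu+F^Tv,\qquad u^T(Ax-b)=v^T(Fx-d)=0 .$$

By Carathéodory's theorem we may assume that the rows of $A$ and $F$ with positive multipliers are linearly independent. Then $\|(u,v)\|=O((\theta+|\nu|)\rho)$. Taking the scalar product with $x$ gives

$$\nu\rho^2=u^Tb+v^Td-\theta\,x^T(Dx+c)=O((\theta+|\nu|)\rho).$$

For large $\rho$ we thus have $\theta>0$. Normalizing $\theta=1$, we get $\nu=O(1/\rho)$ and $\lambda:=\mathbf 1^Tu=O(\rho)$. Put

$$\beta=\frac{\nu}{1-\lambda/\rho^2},\qquad a=\frac{\beta x}{\rho^2}.$$

Then $a^Tx=\beta$ and $\beta x-\lambda a=\nu x$. So $x_\rho$ satisfies (1.2), with the same $u$ and $v$, for the problem perturbed by $(\beta I,\mathbf 1a^T,0,\beta\mathbf 1)$. This perturbation tends to zero as $\rho\to\infty$, and $L$-stability fails. ∎

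## 4. The Least Number of Parameters

We use three results from topology.

**(T1)** (Stiefel–Hopf; see [6] or [13, Theorem 1.1].) If a bilinear map $\mathbb R^i\times\mathbb R^j\to\mathbb R^k$ vanishes only when one of its arguments does, then $\binom kl$ is even whenever $k-j<l<i$.

**(T2)** (Mahowald [8, Theorem 1].) Let a closed connected manifold of even dimension $N$ be smoothly embedded in $\mathbb R^{2N}$. If its normal Stiefel–Whitney classes satisfy $\bar w_1\bar w_{N-1}\ne0$, then its twisted normal Euler number is congruent to $2$ modulo $4$.

**(T3)** (Davis [2].) Let $\omega(j)$ be the number of ones in the binary expansion of $j\ge1$. Then $\mathbb{RP}^{2(j+\omega(j)-1)}$ cannot be immersed in $\mathbb R^{4j-2\omega(j)}$.

**Lemma 4.1.** (i) *If $n=2^r$ or $n=2^r+1$, with $r\geq0$, then $G(n)\ge2n$.*

(ii) *If $n\ge2$, then $G(n)\ge H(n)>2n-6\lfloor\log_2n\rfloor$.*

*Proof.* Let $B$ be as in the definition of $H(n)$. As Hopf [5] observed,

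$$[h]\mapsto B(h,h)/\|B(h,h)\|$$

is a smooth embedding of $\mathbb{RP}^{n-1}$ in $S^{k-1}$. It is injective because $B(h,h)-B(h',h')=B(h-h',h+h')$, and it is an immersion because $B(h,\cdot)$ is injective. Its normal space at $[h]$ is isomorphic to $\mathbb R^k/B(h,\mathbb R^n)$.

(i) Suppose that (1.4) holds with $k=2n-1$. If $n=2^r$, then (T1), with $i=n$ and $j=n+1$, says that $\binom{2n-1}{n-1}$ is even. This is false, since all binary digits of $2n-1$ are ones.

Let $n=2^r+1$ with $r\ge1$, and put $N=2^r$. Removing a point from $S^{2N}$, we obtain an embedding of $\mathbb{RP}^N$ in $\mathbb R^{2N}$. By (1.4), the classes of the vectors $\alpha(h)$ span a line subbundle of its normal bundle. Reversing this line and fixing its orthogonal complement gives a bundle automorphism which reverses the orientation of every fibre. So the twisted Euler number equals its negative, and hence is zero.

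On the other hand, let $x$ generate $H^1(\mathbb{RP}^N;\mathbb Z/2)$. Since $N$ is a power of two,

$$\bar w=(1+x)^{-N-1}=(1+x)^{N-1}=1+x+\dots+x^{N-1}.$$

Thus $\bar w_1\bar w_{N-1}=x^N\ne0$, which contradicts (T2).

(ii) Clearly $G(n)\ge H(n)$. Put $\ell=\lfloor\log_2n\rfloor$ and $j=\lfloor(n+1)/2\rfloor-\ell$. If $j\le0$, the asserted bound is negative. Otherwise $j<2^\ell$, so $\omega(j)\le\ell$ and $2(j+\omega(j)-1)\le n-1$. Since $\mathbb{RP}^{n-1}$ embeds in $\mathbb R^{H(n)}$, (T3) gives $H(n)>4j-2\omega(j)\ge2n-6\ell$. ∎

Part (ii) is a slightly weaker form of a bound of Wang and Xu [13]. We can now prove the main result.

**Theorem 4.1.** *Let $n\ge1$.*

(i) *$\tau_{\rm sol}(n,0)=1$, $\ \tau_+(n,0)=n$ and $\tau(n,0)=H(n)$.*

(ii) *For every $m\ge1$, $\ \tau_{\rm sol}(n,m)=\tau_+(n,m)=n+1$.*

(iii) *For every $m\ge1$,*

$$2n-6\log_2n\ \le\ G(n)\ \le\ \tau(n,m)\ \le\ 2n .$$

*Moreover, $\tau(n,m)=2n$ if $n=2^r$ or $n=2^r+1$. Also $\tau(n,m)=G(n)$ whenever $G(n)>3n/2$, and in particular for all $n\ge72$.*

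*Proof.* Let $q_1,\dots,q_k$ be a basis of a test space for $\mathcal A$, with components $E_i$ and, if $m\geq1$, first rows $a_i^T$. Put

$$B(h,w)=(w^TE_ih)_{i=1}^k,\qquad\alpha(h)=(a_i^Th)_{i=1}^k.$$

Theorem 2.2(i) shows that $k\ge H(n)$, and that (1.4) holds if $m\ge1$. So $\tau(n,0)\ge H(n)$, and $\tau(n,m)\ge G(n)$ for $m\ge1$.

(i) Let $B$ realize $H(n)$, and define $E(t)$ by $w^TE(t)h=t^TB(h,w)$. The space of all $(E(t),0)$ satisfies the assumption of Theorem 3.3 for every $C$. Hence $\tau(n,0)=H(n)$.

For $0\ne h\ge0$, the map $a\mapsto(\mathbf 1a^T+a\mathbf 1^T)h$ is injective, as one sees by taking the scalar product with $h$. So Theorem 3.3 gives $\tau_+(n,0)\le n$, and Theorem 2.2(ii) gives equality.

The pair in Case 2 of the proof of Theorem 2.2 lies in $\mathcal A_{\rm sol}$ and is not stable. So $\{0\}$ is not a test space, and Theorem 3.4 gives $\tau_{\rm sol}(n,0)=1$.

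(ii) Combine Theorem 2.1, Corollary 3.1(ii) and Theorem 3.4.

(iii) The upper bound is Corollary 3.1(i). The first inequality and the value $2n$ follow from Lemma 4.1. If $G(n)>3n/2$, apply Theorem 3.2 with $k=G(n)$. Finally, $n\ge72$ implies $n\ge12\lfloor\log_2n\rfloor$, so that $G(n)>3n/2$ by Lemma 4.1(ii). ∎

*Remark 3.* For $m=0$, Theorems 2.2 and 3.3 describe all test spaces for $\mathcal A$. By [13, Theorem 2.1], $L$ is a test space exactly when the numbers $x^TEx$, $q\in L$, determine every $x\in\mathbb R^n$ up to sign. Testing stability is then the same problem as real phase retrieval. From [13] we read off $\tau(n,0)=2n-1$ for $n=2^r+1$ and $\tau(n,0)=2n-2$ for $n=2^r+2$, where $r\ge1$.

*Remark 4.* For $n=4$ we have $\tau(4,0)=6$, while $\tau(4,m)=8$ for every $m\ge1$. The first perturbed constraint costs two parameters, and all the others cost none.

## 5. Test Spaces for Arbitrary Problems

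If the problem may be infeasible or $S(p)$ unbounded, the number of parameters can still be kept linear in $n$ and independent of $m$. In fact a quantitative statement holds.

**Theorem 5.1.** *For all $n\ge1$ and $m\ge0$ there exist a subspace $L\subset P$ with $\dim L\le6n+2$ and a constant $\kappa=\kappa(n,m)$ with the following property. For every $C$, all $p,q'\in P$ and every $x\in S(p+q')$, there is $q\in L$ such that*

$$x\in S(p+q),\qquad\|q\|\le\kappa\|q'\|.$$

*In particular, $L$ is a test space for the class of all pairs.*

*Proof.* Constants in $O(\cdot)$ depend only on $n$ and $m$. We need two elementary facts.

First, if $z\ne0$ and $y$ are given, there is a Hankel matrix $M$ of the appropriate size with $Mz=y$ and $\|M\|=O(\|y\|/\|z\|)$. Indeed, the adjoint of $M\mapsto Mz$ is multiplication by the nonzero polynomial with coefficient vector $z$. It is injective, and the bound is uniform by compactness.

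Second, let $V$ be the $m\times(2n+1)$ matrix with entries $i^j$, where $1\le i\le m$ and $0\le j\le2n$. Given $\delta\in\mathbb R^m$ and $J\subset\{1,\dots,m\}$ with $|J|\le n$, there is $y$ with $\|y\|=O(\|\delta\|)$ such that

$$Vy\ge\delta,\qquad(Vy)_i=\delta_i\quad(i\in J).\tag{5.1}$$

To find it, interpolate $\delta$ on $J$ by a polynomial in $z$ of least degree, add a multiple of $\prod_{i\in J}(z-i)^2$ of size $O(\|\delta\|)$, and take the coefficient vector. This is the usual proof that cyclic polytopes are neighborly [3].

Let $L$ consist of all $q$ such that $[E,-c_0]$ is an $n\times(n+1)$ Hankel matrix and

$$[A_0,b_0]=VM+\mathbf 1g^T,$$

where $M$ is a $(2n+1)\times(n+1)$ Hankel matrix and $g\in\mathbb R^{n+1}$. Then $E$ is symmetric, and $\dim L\le2n+(3n+1)+(n+1)=6n+2$.

Let $q'=(E',A',c',b')$ and $x\in S(p+q')$. By Carathéodory's theorem, the multipliers $u,v$ can be chosen so that the support $J$ of $u$ has at most $n$ elements. Put

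$$\tilde x=(x,-1),\qquad M'=[A',b'],\qquad\delta=M'\tilde x .$$

Choose $y$ as in (5.1). By the first fact there are Hankel matrices $M$ and $[E,-c_0]$, of norm $O(\|q'\|)$, with

$$M\tilde x=y,\qquad Ex+c_0=E'x+c'.$$

Put $g=(M'-VM)^Tu/(\mathbf 1^Tu)$ if $u\ne0$, and $g=0$ otherwise. Then $\|g\|=O(\|q'\|)$, and $g^T\tilde x=0$ by (5.1). The resulting $q\in L$ satisfies

$$A_0^Tu=A'^Tu,\qquad A_0x-b_0=Vy\ge A'x-b',$$

with equality in the components in $J$. So $x\in X(p+q)$, and (1.2) holds for $p+q$ with the same multipliers. ∎

By Theorem 4.1, the dimension in Theorem 5.1 cannot be improved by more than a factor of about three for large $n$. We have not determined its best value. The following examples show that neither assumption defining $\mathcal A$ can be omitted for the space (3.4).

*Example 1 (an infeasible problem).* Let $n=1$, $m=2$, $C=\mathbb R$ and $f(x)=-x^2/2$, with the constraints $0\cdot x\ge1$ and $0\cdot x\ge-1$. Then $S(p)=\emptyset$. After a small perturbation (3.4), the feasible set is empty or is a half-line on which the objective decreases strictly away from the endpoint. So there is no KKT point, and the pair is $L$-stable. However, the constraints $\varepsilon x\ge1$ and $-\varepsilon x/2\ge-1$ produce the KKT point $2/\varepsilon$.

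*Example 2 (an unbounded KKT point set).* Let $n=m=2$, $C=\mathbb R^2_+$ and $f(x)=x_1x_2$, with the constraints $0^Tx\ge0$ and $-x_2\ge0$. Then $S(p)=X(p)=\mathbb R_+\times\{0\}$.

After a perturbation (3.4) of small size $\varepsilon$, the feasible set is $\{x\in C:x_2\le a^Tx-\beta\}$, on which $x_2=O(\varepsilon)(1+x_1)$. At a feasible point with $x_1\ge1$ and $x_2>0$, the vector $(0,-1)$ is a feasible descent direction. So every KKT point lies in $S(p)$ or within $O(\varepsilon)$ of $[0,1]\times\{0\}$, and the pair is $L$-stable.

Now take the constraints $\varepsilon x_2\ge\varepsilon^2$ and $-x_2\ge-\varepsilon$, with the objective $x_1x_2-\varepsilon x_1$. Every point $(x_1,\varepsilon)$ with $x_1\ge0$ is then a KKT point. These points leave the open set $\{x:x_1x_2<1\}$, which contains $S(p)$. So the pair is not stable.

## References

1. J. Camacho, M. J. Cánovas, H. Gfrerer, and J. Parra, Lipschitz upper semicontinuity of linear inequality systems under full perturbations, arXiv:2505.02575, 2025.
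2. D. M. Davis, A strong non-immersion theorem for real projective spaces, *Annals of Mathematics* **120** (1984) 517–528.
3. D. Gale, Neighborly and cyclic polytopes, *Proceedings of Symposia in Pure Mathematics* **7** (1963) 225–232.
4. D. J. Higham and N. J. Higham, Backward error and condition of structured linear systems, *SIAM Journal on Matrix Analysis and Applications* **13** (1992) 162–175.
5. H. Hopf, Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume, *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich* **85** (1940) 165–177.
6. H. Hopf, Ein topologischer Beitrag zur reellen Algebra, *Commentarii Mathematici Helvetici* **13** (1941) 219–239.
7. G. M. Lee, N. N. Tam, and N. D. Yen, *Quadratic Programming and Affine Variational Inequalities: A Qualitative Study*, Springer, New York, 2005.
8. M. Mahowald, On the normal bundle of a manifold, *Pacific Journal of Mathematics* **14** (1964) 1335–1341.
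9. D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, 1999.
10. W. Oettli and N. D. Yen, Continuity of the solution set of homogeneous equilibrium problems and linear complementarity problems, in: *Variational Inequalities and Network Equilibrium Problems*, F. Giannessi and A. Maugeri (Eds.), Plenum, New York, 1995.
11. N. N. Tam and N. D. Yen, Continuity properties of the Karush–Kuhn–Tucker point set in quadratic programming problems, *Mathematical Programming* **85** (1999) 193–206.
12. N. N. Tam and N. D. Yen, Stability of the Karush–Kuhn–Tucker point set in a general quadratic programming problem, *Vietnam Journal of Mathematics* **28** (2000) 67–79.
13. Y. Wang and Z. Xu, Generalized phase retrieval: measurement number, matrix recovery and beyond, *Applied and Computational Harmonic Analysis* **47** (2019) 423–446; arXiv:1605.08034.
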